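# No Tree Required: A Constant Factor Approximation for Embedding Metrics in the Hyperbolic Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a metric on $n$ points, we want to place the points in the hyperbolic plane so that the largest error in any distance is as small as possible. We present PlaneRep, a deterministic polynomial time algorithm whose error is within an absolute constant factor of the optimum on every input. The guarantee has no additive term and does not depend on $n$, the diameter, the hyperbolicity of the input, or the curvature of the plane. We also show that the curvature can be learned in polynomial time with a constant factor guarantee. In contrast, fitting a tree first can incur error $\Omega(\log n)$ on inputs that embed exactly. In every fixed dimension $k\ge4$, however, this logarithmic loss is unavoidable unless P = NP.

## 1 Introduction

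Low dimensional hyperbolic embeddings are a standard way to represent and display hierarchical data. They are usually computed by gradient methods on a non-convex objective [17, 18]. Spectral methods recover noiseless configurations and optimize a surrogate objective [12, 18], and semidefinite relaxations are also available [21]. None of these methods is known to come within a bounded factor of the least possible error in the distances.

Sonthalia and Gilbert [20] responded to this lack of guarantees with a *metric first* approach: learn a combinatorial object from the distances, and only then compute coordinates. Their object is a tree, which Sarkar's construction [19] places in the hyperbolic plane. Their algorithm TreeRep is exact on tree metrics, but they give no global bound for other inputs. This leaves two questions. Can a nearly optimal low dimensional hyperbolic embedding be computed efficiently? Is a tree the right object to learn?

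We answer both questions for the maximum additive error. In the plane, a constant factor approximation is possible (Theorem 1), even when the curvature is unknown (Theorem 2). The algorithm is metric first, but the object it learns is an orientation of the pairs of points. A tree cannot give this guarantee (Proposition 1). From dimension four on, the logarithmic loss of the tree first approach is the best possible in polynomial time, up to a constant depending on the dimension, unless P = NP (Theorem 3).

The closest earlier results concern other target spaces. Agarwala et al. [1] gave a factor 3 for trees, Håstad, Ivansson and Lagergren [11] a factor 2 for the line, and Bădoiu [4] a constant factor for the $\ell_1$ plane. For the Euclidean plane, Bădoiu et al. [6] obtained a constant factor in pseudo-quasipolynomial time. We take our outline from these works: fix one coordinate using extreme points, determine signs, and solve a linear system. The hyperbolic plane is Euclidean at small scales and tree-like at large scales, and one input can contain all scales. Our main task is to show that errors do not accumulate across them.

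Section 2 states the problems, and Section 3 presents PlaneRep. Section 4 treats unknown curvature, and Section 5 compares with trees. All proofs are in Appendix A.

## 2 Preliminaries

Throughout, $(X,d)$ is a metric space with $n\ge3$ points and diameter $\Delta$, and $(\mathbb H^k,d_{\mathbb H})$ is hyperbolic space of curvature $-1$. Logarithms are natural.

**Problem 1.** Find $f:X\to\mathbb H^k$ minimizing the *error* $\max_{x,y}|d_{\mathbb H}(f(x),f(y))-d(x,y)|$.

The map need not be injective. We write $\mathrm{OPT}_k(d)$ for the minimum, and $\mathrm{OPT}=\mathrm{OPT}_2$. Embedding $d$ in curvature $-\kappa^2$ is the same as embedding $\kappa d$ in curvature $-1$. In practice this scale is often learned as well [18, 20].

**Problem 2.** Find $\kappa>0$ and $f:X\to\mathbb H^2$ minimizing $\max_{x,y}|d_{\mathbb H}(f(x),f(y))/\kappa-d(x,y)|$.

The infimum is $\mathrm{OPT}^*(d)=\inf_\kappa\mathrm{OPT}(\kappa d)/\kappa$.

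**Half-Space Model.** A point of $\mathbb H^k$ is a pair $(u,t)$ with $u\in\mathbb R^{k-1}$ and *height* $t>0$. For points $(u_x,t_x)$ and $(u_y,t_y)$ at hyperbolic distance $D_{xy}$, put
$$\alpha_{xy}=|u_x-u_y|,\qquad m_{xy}=\max(\alpha_{xy},t_x,t_y).$$
We drop subscripts when the pair is clear. The distance formula is
$$\alpha^2=2t_xt_y\cosh D-t_x^2-t_y^2.\tag{2.1}$$
Let $\ell^\pm=\sqrt{\alpha^2+(t_x\pm t_y)^2}$. Then $\ell^-=2\sqrt{t_xt_y}\sinh(D/2)$ and $\ell^+=2\sqrt{t_xt_y}\cosh(D/2)$. Their average lies between $m$ and $\alpha+\max(t_x,t_y)$, so
$$m\le\sqrt{t_xt_y}\,e^{D/2}\le2m.\tag{2.2}$$

**Orientations.** An *orientation* of a set $Y$ assigns signs $o(x,y)=-o(y,x)\in\{\pm1\}$ to distinct $x,y\in Y$. It need not be transitive. A system of equations of the form $o(x,y)=\pm o(x',y')$ can be solved in linear time by graph search.

**Model of Computation.** Our algorithms work with real numbers. Arithmetic, comparisons, square roots, exponentials and logarithms have unit cost. The hardness result is in the usual Turing model.

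## 3 Plane Representation

Our solution to Problem 1 in the plane is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Given $d$ and $\varepsilon>0$, PlaneRep runs in time $O(n^3)$. If $\mathrm{OPT}(d)\le\varepsilon$, it returns an embedding in $\mathbb H^2$ with error at most*
$$\min(C\varepsilon,\ 609\varepsilon+20).$$
*Consequently, an embedding with error at most $2C\cdot\mathrm{OPT}(d)$ can be found in time $O\big(n^3\log\log(4\Delta/\mathrm{OPT}(d))\big)$, or in time $O(n^2)$ if $\mathrm{OPT}(d)=0$.*

**Remark 1.** By scaling, the same ratio holds for every negative curvature. Our proof gives $C<10^{11}$. We have not optimized this constant and make no claim about practical performance.

The first idea is that the heights can be read off from the distances to two extreme points. Choose $p,p'\in X$ with $d(p,p')=\Delta$, and set
$$t_x=\frac{\sinh\Delta}{e^\Delta\cosh d(p,x)-\cosh d(p',x)}.\tag{3.1}$$

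**Lemma 1.** *If $\mathrm{OPT}_k(d)\le\varepsilon$, then there are $u_x\in\mathbb R^{k-1}$ such that $x\mapsto(u_x,t_x)$ has error at most $\eta:=29\varepsilon$.*

For the rest of this section $k=2$. We call this unknown map the *reference embedding*, and $u,\alpha,m,D$ refer to it. It remains to find one real number per point. Changing horizontal coordinates while keeping heights is also the method of Benjamini and Makarychev [7].

**Large Errors.** When an additive constant is acceptable, (2.2) reduces the task to a multiplicative problem on the line.

**Lemma 2.** *Suppose we are given $c\ge1$ and symmetric numbers $w_{xy}$ on a set $Y$. Suppose some unknown injective $u:Y\to\mathbb R$ satisfies $\alpha_{xy}\le w_{xy}\le c\,\alpha_{xy}$ for all $x\neq y$. Then in time $O(|Y|^3)$ we can find $v:Y\to\mathbb R$ with $\alpha_{xy}\le|v_x-v_y|\le4c^9\alpha_{xy}$.*

Algorithms for this problem whose guarantee or running time depends on the spread appear in [5, 16]. We need to avoid that dependence. To do so, we find an approximately compatible order in the sense of Chepoi and Seston [9], using QuickSort on a tournament as in [2].

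Set $w_{xy}=\sqrt{t_xt_y}\,e^{(d(x,y)+\eta)/2}$ and $c=2e^\eta$. Start with $Y$ empty and scan $X$ by increasing height. If $w_{xy}\le c\,t_x$ for some $y$ already in $Y$, set $\pi(x)=y$. Otherwise add $x$ to $Y$ and set $\pi(x)=x$.

**Lemma 3.** *If $\mathrm{OPT}(d)\le\varepsilon$, then Lemma 2 applies to $Y$, and $x\mapsto(v_{\pi(x)},t_x)$ has error at most $21\eta+20$.*

**Small Errors.** Fix $M=10^4$, $K=5\cdot10^6$ and $\eta_0=1/(8K)$, and suppose $\eta\le\eta_0$. Now let $Y$ be a maximal subset of $X$ whose pairwise distances exceed $(M+1)\eta$, and let $\pi(x)$ be a point of $Y$ nearest to $x$. For distinct $x,y\in Y$, define
$$q_{xy}=2t_xt_y\cosh d(x,y)-t_x^2-t_y^2,\qquad\beta_{xy}=2\eta\,t_xt_y\sinh(d(x,y)+\eta).\tag{3.2}$$
By (2.1), $q$ estimates $\alpha^2$ to within $\beta$. Hence $q_{xy}+q_{xz}-q_{yz}$ estimates $2(u_y-u_x)(u_z-u_x)$. We look for an orientation that agrees with every reliable estimate. That is, for distinct $x,y,z$ we require
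$$o(x,y)\,o(x,z)=\operatorname{sgn}(q_{xy}+q_{xz}-q_{yz})\quad\text{if }|q_{xy}+q_{xz}-q_{yz}|>\beta_{xy}+\beta_{xz}+\beta_{yz}.\tag{3.3}$$
Given $o$, we solve the following difference constraints with the Bellman–Ford algorithm:
$$\begin{aligned}|v_y-v_x|&\le\sqrt{q_{xy}+K\beta_{xy}}&&\text{for all pairs},\\ o(x,y)(v_y-v_x)&\ge\sqrt{q_{xy}-K\beta_{xy}}&&\text{if }q_{xy}>K\beta_{xy}.\end{aligned}\tag{3.4}$$

System (3.3) may have exponentially many solutions, because thin parts of a configuration can be reflected with little effect on distances. These parts may be nested to any depth. The central fact is that the choice of solution does not matter.

**Lemma 4.** *Suppose $\mathrm{OPT}(d)\le\varepsilon$ and $\eta\le\eta_0$. Then (3.3) has a solution, and (3.4) is feasible for every solution.*

To prove this, we partition the reference embedding into random nested cells. We reflect each cell whose orientation disagrees with that of its parent, and then average over the partitions. Randomly shifted dissections and averaging over partitions are familiar from [3, 13]. Here the randomness is used only in the analysis.

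**Lemma 5.** *Suppose $\eta\le\eta_0$ and $|(v_y-v_x)^2-q_{xy}|\le K\beta_{xy}$ for all distinct $x,y\in Y$. Then $x\mapsto(v_{\pi(x)},t_{\pi(x)})$ has error at most $9K\eta$.*

**Algorithm 1: PlaneRep$(d,\varepsilon)$.**

1. Set $\eta=29\varepsilon$ and compute the heights (3.1).
2. Compute the embedding of Lemma 3.
3. If $\eta\le\eta_0$, solve (3.3) and then (3.4), and compute the embedding of Lemma 5.
4. Return the embedding with the smaller error. Abandon any step whose system has no solution.

## 4 Learning the Scale

Curvature has been learned by gradient descent [18] and by maximum likelihood in random network models [14]. We obtain a worst case guarantee.

**Theorem 2.** *There is an absolute constant $C^*$ with the following property. Given $d$ and $\gamma\in(0,\frac12)$, we can find a solution of Problem 2 with error at most $C^*\max(\mathrm{OPT}^*(d),\gamma\Delta)$, deterministically and in time polynomial in $n$ and $\log(1/\gamma)$.*

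The accuracy parameter is necessary because $\mathrm{OPT}^*$ can be zero without being attained, as happens for a star with three leaves and its center.

A uniform grid of scales would need about $1/\gamma$ points. We avoid this by decomposing each cycle of the difference constraints into walks of length at most four. It then suffices to follow polynomially many simple functions of $\kappa$.

**Lemma 6.** *Given $d$ and $0<\varepsilon\le\Delta$, we can compute a list of scales in time polynomial in $n$ and $\log(2\Delta/\varepsilon)$ with the following property. If $\mathrm{OPT}(\kappa^*d)/\kappa^*\le\varepsilon$ for some $\kappa^*>0$, then $\mathrm{OPT}(\kappa d)/\kappa\le C'\varepsilon$ for some $\kappa$ in the list. Here $C'$ is an absolute constant.*

## 5 Tree First Discussion

We now compare with fitting a tree and then embedding it. The following facts are essentially known [7, 10, 19]. We include short proofs.

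**Proposition 1.**

1. *Any $n$ points of a weighted tree can be embedded in $\mathbb H^2$ with error at most $2\log(2n)$ in polynomial time.*
2. *There are $n$-point metrics with $\mathrm{OPT}(d)=0$ from which every tree metric differs by at least $\frac13\log\frac{n-2}{8}$ on some pair.*

Applying part 1 at large scales shows that $\mathrm{OPT}^*$ is at most the error of the best tree. Thus Theorem 2 also competes with every tree. Part 2 shows that trees cannot compete with the plane. In higher dimensions, the picture changes.

**Theorem 3.**

1. *For every $k\ge2$, fitting a tree by the algorithm of [1] and applying Proposition 1 gives error at most $3\,\mathrm{OPT}_k(d)+O(\log n)$.*
2. *For every fixed $k\ge4$, there are constants $A_k,a_k>0$ such that it is NP-hard to distinguish $\mathrm{OPT}_k(d)\le A_k$ from $\mathrm{OPT}_k(d)\ge a_k\log n$.*

Part 2 transfers a Euclidean theorem of Matoušek and Sidiropoulos [15] by means of Lemma 1. We do not determine the approximability in dimension three.

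## A Proofs

### A.1 Height Proof

**Proof of Lemma 1.** On the convex set $\Omega=\{(a,b,h):0\le a,b\le h,\ h>0\}$, define
$$N=e^h\cosh a-\cosh b,\qquad\Phi=\log(N/\sinh h).$$
Since $\cosh b\le\cosh h\cosh a$, we have $N\ge\sinh h\cosh a>0$. Therefore
$$|\partial_a\Phi|=\frac{e^h\sinh a}{N}\le\frac{e^h\tanh h}{\sinh h}\le2,\qquad|\partial_b\Phi|=\frac{\sinh b}{N}\le1,$$
$$\partial_h\Phi=\frac{\cosh h\cosh b-\cosh a}{N\sinh h}\in[0,1].$$

Let $f$ have error at most $\varepsilon$. Extend the geodesic segment from $f(p)$ to $f(p')$ by $2\varepsilon$ at each end, reaching points $A$ and $B$ respectively. Their distance $h$ lies in $[\Delta+3\varepsilon,\Delta+5\varepsilon]$. After an isometry, $A=(0,1)$ and $B=(0,e^{-h})$.

Let $f(x)=(u_x,t)$ be at distances $a,b$ from $A,B$. These differ from $d(p,x),d(p',x)$ by at most $3\varepsilon$, so $(a,b,h)\in\Omega$. Formula (2.1) gives $e^h\cosh a-\cosh b=(\sinh h)/t$, that is, $-\log t=\Phi(a,b,h)$. Also $-\log t_x=\Phi(d(p,x),d(p',x),\Delta)$. Hence
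$$|\log t-\log t_x|\le6\varepsilon+3\varepsilon+5\varepsilon=14\varepsilon.$$
The left side is the hyperbolic distance from $f(x)$ to $(u_x,t_x)$. Making this move for every $x$ leaves error at most $29\varepsilon$. ∎

### A.2 Large Error Proofs

**Proof of Lemma 2.** Find an orientation with $o(z,x)=o(z,y)$ for all distinct $x,y,z$ satisfying $w_{zx}>c\,w_{xy}$. The order given by $u$ is one solution: if $u_z$ lies between $u_x$ and $u_y$, then $w_{zx}\le c\,\alpha_{xy}\le c\,w_{xy}$. Write $x\to y$ when $o(x,y)=1$. Then
$$x\to z\to y\quad\text{implies}\quad w_{xz},w_{zy}\le c\,w_{xy}.\tag{A.1}$$

Run QuickSort: choose any pivot $r$, put the points $x\to r$ before it and the others after it, and recurse on both sides. Let $\prec$ be the resulting order. Define $v$ to be increasing, with gap $w_{xy}$ between consecutive points $x,y$. The triangle inequality for $\alpha$ gives $|v_x-v_y|\ge\alpha_{xy}$ for all pairs.

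Fix $x\prec y$, and let $r$ be the first pivot chosen in the interval $[x,y]$. It was compared with every other point of that interval. By (A.1), $w_{xr},w_{ry}\le c\,w_{xy}$, where $w_{rr}=0$.

Suppose $r\prec z\prec y$, and let $r'$ be the first pivot chosen in $[z,y]$. If $r'\in\{z,y\}$, then $r\to z\to y$. Otherwise $r\to r'\to y$ and $r\to z\to r'$. In either case $w_{rz}\le c^2w_{ry}$. The side $x\prec z\prec r$ is symmetric. Thus every $z\in[x,y]$ satisfies $\alpha_{rz}\le c^3w_{xy}\le c^4\alpha_{xy}$, and
$$\operatorname{diam}u([x,y])\le L\alpha_{xy},\qquad L=2c^4.\tag{A.2}$$

List $[x,y]$ in order as $x_0,\dots,x_l$. For $\theta>0$, cut this list at the $N(\theta)$ places where $\alpha_{x_ix_{i+1}}>L\theta$. By (A.2), points in different blocks have $\alpha>\theta$. Hence at least $N(\theta)$ of the gaps between neighboring points of $u([x,y])\subset\mathbb R$ exceed $\theta$. Integrating over $\theta$ gives
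$$\frac1L\sum_i\alpha_{x_ix_{i+1}}\le\operatorname{diam}u([x,y])\le L\alpha_{xy}.$$
So $v_y-v_x\le cL^2\alpha_{xy}=4c^9\alpha_{xy}$. There are $O(|Y|^3)$ sign equations, which gives the running time. ∎

**Proof of Lemma 3.** By (2.2), $m\le w\le c\,m$ for every pair. If $x$ joined $Y$ after $y$, then $m_{xy}\ge w_{xy}/c>t_x\ge t_y$, so $m_{xy}=\alpha_{xy}$. Thus Lemma 2 applies.

For every $x$ we have $\alpha_{x\pi(x)}\le c\,t_x$, and therefore
$$|\alpha_{\pi(x)\pi(y)}-\alpha_{xy}|\le2c\max(t_x,t_y).$$
Let $m',D'$ refer to the output. Since $c\ge2$, we get
$$m\le(1+2c)m',\qquad m'\le4c^9(1+2c)m\le10c^{10}m.$$
By (2.2), $|D'-D|\le2\log(20c^{10})\le20\eta+20$. Finally, $|D-d|\le\eta$. ∎

### A.3 Small Error Proofs

Here $\eta\le\eta_0$, so $M\eta\le1$. For $a\ge M\eta$ we have
$$\tanh a\ge\tfrac34M\eta,\qquad\sinh(a+2\eta)\le2\sinh a.\tag{A.3}$$
The first inequality follows from concavity and $\tanh1>\frac34$. The second follows from the first, since $(\log\sinh)'=\coth$. All distinct points of $Y$ have $d,D\ge M\eta$. Define
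$$\lambda=50\sqrt\eta,\qquad\rho_{xy}=\sqrt{2t_xt_y\sinh D_{xy}}=\sqrt{\ell^-_{xy}\ell^+_{xy}}.$$
Diameters in this subsection are measured with $\rho$.

**Lemma 7.** *The following hold on $Y$.*

1. *$\rho$ is a metric, and $|t_x^2-t_y^2|\le\rho^2$.*
2. *$|q-\alpha^2|\le\beta$ and $\eta\rho^2\le\beta\le2\eta\rho^2$.*
3. *If $|t_x^2-t_y^2|\le\rho^2/2$, then $\alpha\ge\lambda\rho$.*

*Proof.* The Euclidean triangle inequality gives
$$\ell^-_{xz}\le\ell^-_{xy}+\ell^-_{yz},\qquad\ell^+_{xz}\le\min(\ell^+_{xy}+\ell^-_{yz},\ \ell^-_{xy}+\ell^+_{yz}).$$
Since $\ell^-\le\rho$, it follows that
$$\rho_{xz}^2\le\rho_{xy}^2+\rho_{yz}^2+2\ell^-_{xy}\ell^-_{yz}\le(\rho_{xy}+\rho_{yz})^2.$$
The rest of part 1 follows from the identity
$$\rho^4=\alpha^2(\alpha^2+2t_x^2+2t_y^2)+(t_x^2-t_y^2)^2.$$
Part 2 follows from (2.1), the mean value theorem, $D\le d+\eta\le D+2\eta$, and (A.3).

For part 3, formula (2.1) gives $\alpha^2+2t_x^2+2t_y^2\le2\rho^2\coth D$. The identity then yields
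$$\alpha^2\ge\tfrac38\rho^2\tanh D\ge\tfrac14M\eta\rho^2=\lambda^2\rho^2.\qquad∎$$

By part 2, $q_{xy}+q_{xz}-q_{yz}$ is within $\beta_{xy}+\beta_{xz}+\beta_{yz}$ of $2(u_y-u_x)(u_z-u_x)$. So the order given by $u$, with ties broken arbitrarily, solves (3.3).

Now fix any solution $o$. For a pair $P=\{x,y\}$ with $\alpha_P>0$, define its *sign*
$$s_P=o(x,y)\operatorname{sgn}(u_y-u_x).$$
This does not depend on the order of $x$ and $y$.

**Lemma 8.** *If $\alpha_P\alpha_{P'}\ge\lambda^2\operatorname{diam}(P\cup P')^2/200$, then $s_P=s_{P'}$.*

*Proof.* Let $R=\operatorname{diam}(P\cup P')$, so that $\alpha_P\alpha_{P'}>12\eta R^2$. For distinct $x,y,z\in P\cup P'$, the three values of $\beta$ sum to at most $6\eta R^2$. If $\alpha_{xy}\alpha_{xz}>6\eta R^2$, equation (3.3) is therefore imposed, and $s_{\{x,y\}}=s_{\{x,z\}}$.

Assume $\alpha_P\ge\alpha_{P'}$ and take $x'\in P'$. Some $x\in P$ has $\alpha_{xx'}\ge\alpha_P/2$. By the previous paragraph, $\{x,x'\}$ has the same sign as $P$ and as $P'$. ∎

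**Proof of Lemma 4.** We have shown that (3.3) is solvable. It remains to construct a solution of (3.4) for the fixed $o$.

*Step 1: Random cells.* For $j\in\mathbb Z$, call a pair a *$j$-anchor* if
$$\rho\le4\cdot2^j\quad\text{and}\quad\alpha\ge\lambda2^j.$$
Choose $J$ so large that $2^J\ge\operatorname{diam}Y$ and there are no $J$-anchors. Choose $\omega$ uniformly from $[0,4^J)$. For $j\le J$, join $x,y\in Y$ at level $j$ if
$$\rho_{xy}\le2^j\quad\text{and}\quad\lfloor(t_x^2-\omega)/4^j\rfloor=\lfloor(t_y^2-\omega)/4^j\rfloor.$$
The connected components are the *$j$-cells*. For $j<J$, each $j$-cell lies in one $(j+1)$-cell, its *parent*. By Lemma 7(1),
$$\Pr[x,y\text{ lie in different }j\text{-cells}]\le\rho_{xy}^2/4^j\quad\text{whenever }2^j\ge\rho_{xy}.\tag{A.4}$$

*Step 2: Signs of cells.* We claim that all $j$-anchors having a point in a given $j$-cell $B$ have the same sign. By Lemma 8, two $j$-anchors have the same sign if their union has diameter at most $12\cdot2^j$. This proves the claim when $\operatorname{diam}B\le4\cdot2^j$.

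Otherwise call $B$ *wide*. Every $x\in B$ then has a point of $B$ at distance more than $2\cdot2^j$. Following a path in $B$, we find $y\in B$ with $2\cdot2^j<\rho_{xy}\le3\cdot2^j$. Since $|t_x^2-t_y^2|<4^j$, Lemma 7(3) gives $\alpha_{xy}>2\lambda2^j$.

Thus every point of a wide cell belongs to a pair that is both a $j$-anchor and a $(j+1)$-anchor. Two $j$-anchors at equal or joined points have a union of diameter at most $9\cdot2^j$. Connectedness proves the claim.

Give every $J$-cell the sign $+1$. Working downwards, give a $j$-cell the sign of the $j$-anchors that meet it. If there are none, give it the sign of its parent. Call a cell *flipped* if its sign differs from that of its parent.

A flipped $j$-cell $B$ meets a $j$-anchor. It meets no pair that is an anchor at both levels $j$ and $j+1$, so it is not wide. It follows that
$$\operatorname{diam}B\le4\cdot2^j,\qquad\alpha_{xy}<2\lambda2^j\ \text{ for all }x,y\in B.\tag{A.5}$$

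*Step 3: Reflections.* Let $s_j(x)$ be the sign of the $j$-cell containing $x$, and let $\bar u_j(x)$ be the least value of $u$ in that cell. For $j<J$, define
$$g_j(x)=\big(s_{j+1}(x)-s_j(x)\big)\big(\bar u_j(x)-u_x\big).$$
By (A.5), $|g_j(x)|\le4\lambda2^j$. Also $g_j=0$ for all sufficiently negative $j$. Set
$$V_x=u_x+\sum_{j<J}g_j(x),\qquad v_x=\mathbb E\,V_x.$$

Fix a pair $P=\{x,y\}$. Let $j_0$ be the least integer with $2^{j_0}\ge\rho$. Put
$$\xi_j=g_j(y)-g_j(x)+\big(s_{j+1}(x)-s_j(x)\big)(u_y-u_x).$$
Telescoping the signs gives
$$V_y-V_x=s_{j_0}(x)(u_y-u_x)+\sum_{j_0\le j<J}\xi_j+\sum_{j<j_0}\big(g_j(y)-g_j(x)\big).\tag{A.6}$$
We bound the two sums in terms of
$$\sigma=\frac{\lambda\rho^2}{\max(\rho,\ \alpha/(2\lambda))}.$$

*Step 4: Levels $j\ge j_0$.* If $x,y$ share a $j$-cell, then $\xi_j=0$. If $\alpha\ge2\lambda2^j$, then $P$ is an anchor at levels $j$ and $j+1$. The $j$-cells of $x$ and $y$ are then not flipped, and again $\xi_j=0$. In the remaining case, $|\xi_j|\le8\lambda2^j+2\alpha\le12\lambda2^j$. By (A.4),
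$$\mathbb E\sum_{j_0\le j<J}|\xi_j|\le\sum_{j:\ 2^j\ge\max(\rho,\,\alpha/(2\lambda))}12\lambda2^j\,\frac{\rho^2}{4^j}\le24\sigma.\tag{A.7}$$

*Step 5: Levels $j<j_0$.* There are two cases.

**Case 1:** $\alpha<2\lambda\rho$. Here $\sigma=\lambda\rho$. The last sum in (A.6) has absolute value at most $8\lambda2^{j_0}\le16\lambda\rho$. Hence $|v_y-v_x|\le(2+24+16)\lambda\rho$, and
$$|(v_y-v_x)^2-\alpha^2|\le42^2\lambda^2\rho^2.\tag{A.8}$$

**Case 2:** $\alpha\ge2\lambda\rho$. Here $\sigma=2\lambda^2\rho^2/\alpha$. The pair $P$ is a $j_0$-anchor, so $s_{j_0}(x)=s_{j_0}(y)=s_P$ for every $\omega$.

Suppose $x$ lies in a flipped cell below level $j_0$, and let $i<j_0$ be the largest such level. That cell has sign $-s_P$, so it meets an $i$-anchor $P'$ with $s_{P'}=-s_P$. By (A.5),
$$\operatorname{diam}(P\cup P')\le\rho+8\cdot2^i\le9\rho.$$
Lemma 8 now gives $\alpha\cdot\lambda2^i<81\lambda^2\rho^2/200$, so $\lambda2^i\le\sigma/4$. Therefore
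$$\sum_{j<j_0}|g_j(x)|\le8\lambda2^i\le2\sigma.$$
If there is no such level, this sum is zero. The same bound holds for $y$.

Since $s_P(u_y-u_x)=o(x,y)\alpha$, equations (A.6) and (A.7) give
$$|o(x,y)(v_y-v_x)-\alpha|\le28\sigma=56\lambda^2\rho^2/\alpha\le28\lambda\rho.\tag{A.9}$$
Squaring shows that $|(v_y-v_x)^2-\alpha^2|\le(112+784)\lambda^2\rho^2$. So (A.8) holds in this case too.

*Step 6: Feasibility.* We have $42^2\lambda^2\rho^2=4{,}410{,}000\,\eta\rho^2\le(K-1)\beta$. Thus (A.8) and Lemma 7(2) give $|(v_y-v_x)^2-q|\le K\beta$.

If $q>K\beta$, then $\alpha^2>(K-1)\beta$, so $\alpha>42\lambda\rho$. By (A.9), $o(x,y)(v_y-v_x)>0$. Hence $v$ satisfies (3.4). ∎

**Proof of Lemma 5.** For $a,b\ge0$,
$$|\cosh a-\cosh b|\ge\tfrac12(1-e^{-|a-b|})\sinh b.$$
For $a\ge b$ this follows from convexity. For $a<b$, the left side equals $\frac12(1-e^{a-b})(e^b-e^{-a})$, and $e^b-1\ge\sinh b$.

Let $D'$ be the output distance of a pair in $Y$. By (2.1) and (A.3),
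$$|\cosh D'-\cosh d|\le K\eta\sinh(d+\eta)\le2K\eta\sinh d.$$
So $1-e^{-|D'-d|}\le4K\eta\le\frac12$, which gives $|D'-d|\le8K\eta$. Passing from $Y$ to $X$ adds at most $2(M+1)\eta\le K\eta$. ∎

**Proof of Theorem 1.** Lemma 3 gives error at most $21\eta+20=609\varepsilon+20$. If $\eta>\eta_0$, this is at most $(21+20/\eta_0)\eta$. If $\eta\le\eta_0$, then (3.4) is feasible by Lemma 4, and each of its solutions satisfies the hypothesis of Lemma 5. So we may take $C=29(21+20/\eta_0)$. There are $O(n^3)$ sign equations and $O(n^2)$ difference constraints, so the time is $O(n^3)$.

For the last assertion, first test whether $\mathrm{OPT}(d)=0$. In that case Lemma 1 and (2.1) determine all $\alpha_{xy}$ exactly. The values of $\alpha$ from an endpoint of the pair with largest $\alpha$ then serve as horizontal coordinates, and we can check the result.

Otherwise, call an integer $i\ge0$ successful if PlaneRep with $\varepsilon=2^{-i}\Delta$ returns error at most $C\varepsilon$. Then $0$ is successful, and no $i>\log_2(C\Delta/\mathrm{OPT}(d))$ is. Doubling followed by bisection finds a successful $i$ such that $i+1$ is unsuccessful, within the stated time. Then $\mathrm{OPT}(d)>2^{-i-1}\Delta$, so the error at $i$ is at most $2C\cdot\mathrm{OPT}(d)$. ∎

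### A.4 Scale Proofs

**Proof of Lemma 6.** Put $\kappa_1=\eta_0/(29\varepsilon)$ and $\kappa_0=\kappa_1\varepsilon^2/\Delta^2$, and include both in the list. Fix an embedding with error at most $\varepsilon$ in curvature $-(\kappa^*)^2$. Its diameter is at most $2\Delta$. We add candidates for each of three ranges of $\kappa^*$.

**Case 1:** $\kappa^*\le\kappa_0$. Use normal coordinates on a ball of radius $2\Delta$. For $\kappa\Delta\le1$, distances in curvature $-\kappa^2$ equal Euclidean distances multiplied by a factor between $1$ and
$$\frac{\sinh(2\kappa\Delta)}{2\kappa\Delta}\le1+\kappa^2\Delta^2.$$
Using the same coordinates at $\kappa_0$ therefore changes distances by at most $2\kappa_0^2\Delta^3\le2\varepsilon$.

**Case 2:** $\kappa^*\ge\kappa_1$. Include $\kappa_1(1+1/\log n)^i$ for $i=0,1,\dots$, stopping at the first value above $\kappa_1\log n$. Let $\kappa$ be the largest of these that is at most $\kappa^*$, and put $\theta=\kappa/\kappa^*$.

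We use the correspondence between scaling and taking powers of boundary distances [8]. In the embedding of $\kappa^*d$, keep the horizontal order and raise all heights and all consecutive horizontal gaps to the power $\theta$. By concavity, $m^\theta\le m'\le n^{1-\theta}m^\theta$. So (2.2) gives
$$|D'-\theta D|\le2(1-\theta)\log n+2\log2.$$
Either $1-\theta\le1/\log n$ or $\kappa\ge\kappa_1\log n$. In both cases $\mathrm{OPT}(\kappa d)/\kappa\le\varepsilon+4/\kappa_1=O(\varepsilon)$.

**Case 3:** $\kappa_0<\kappa^*<\kappa_1$. For each $\kappa$ in this range, apply the small error definitions to $\kappa d$ with $\eta=29\kappa\varepsilon\le\eta_0$. The points $p,p'$ and the set $Y$ can be chosen independently of $\kappa$. For a pair with $q+2\beta>0$, define the functions of $\kappa$
$$b=\sqrt{q+2\beta},\qquad\tau=\beta/b.$$
Let $\mathcal F$ consist of all functions
$$q_P/\beta_P,\qquad\tau_P/\tau_Q,\qquad(\pm b_{P_1}\pm\dots\pm b_{P_r})/\tau_Q\quad(r\le4),$$
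where $P,Q,P_i$ are pairs in $Y$. Let $G=\frac1n\mathbb Z\cap[-30n^2,30n^2]$. Both sets have polynomial size.

*Computing the candidates.* Take $F\in\mathcal F$ and $h\in G$. Changing the signs of the square roots in $F-h$ produces at most $32$ functions $F_\nu$. They are analytic on every interval where the radicands are positive. The coefficients of the polynomial $\prod_\nu(Z-F_\nu)$ are rational functions of bounded degree in $\kappa$ and boundedly many exponentials $e^{a\kappa}$.

The lowest coefficient that is not identically zero equals, up to sign, the product of those $F_\nu$ that are not identically zero. Its numerator is a nonzero sum $\sum_ip_i(\kappa)e^{a_i\kappa}$, where the $p_i$ are polynomials and $\sum_i(\deg p_i+1)=O(1)$. This numerator vanishes at every isolated zero of $F-h$.

The zeros of such a sum in $[\kappa_0,\kappa_1]$ can be covered by $O(1)$ closed subintervals of length at most $\kappa_0\varepsilon/\Delta$, in time $O(\log(2\Delta/\varepsilon))$. To see this, divide by one exponential and differentiate, which reduces $\sum_i(\deg p_i+1)$. Cover the zeros of the derivative recursively and keep those intervals. Between them the divided function is monotone, so bisection applies.

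Do this for every $F$ and $h$. Add to the list all endpoints of these short intervals, and one point from each component of their complement.

If $\kappa^*$ lies in a short interval, an endpoint $\kappa$ has $|\kappa^*/\kappa-1|\le\varepsilon/\Delta$. The same points of $\mathbb H^2$ then give error at most $3\varepsilon$ at scale $\kappa$.

Otherwise let $\kappa$ be the candidate in the component of $\kappa^*$. On this component, each $F-h$ that is defined either vanishes identically or has no zero. Lemma 7(2) gives $q/\beta\ge-1$ at $\kappa^*$, so this holds throughout the component. In particular, $b^2\ge\beta$ and all of $\mathcal F$ is defined there. Moreover,
$$|F(\kappa)-F(\kappa^*)|\le1/n\quad\text{whenever }|F(\kappa^*)|\le30n^2.\tag{A.10}$$

*Cycles at $\kappa^*$.* Let $u$ be the reference embedding at $\kappa^*$, and let $o^*$ be the orientation given by its order, with ties broken arbitrarily. Put $a_{xy}=o^*(x,y)b_{xy}$ and $a_{xx}=\tau_{xx}=0$. For a closed walk $W$, let $a(W)$ and $\tau(W)$ be the sums over its steps. At $\kappa^*$,
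$$\alpha^2+\beta\le b^2\le\alpha^2+3\beta.$$
Hence $|u_y-u_x-a_{xy}|\le3\tau_{xy}$, and so $|a(W)|\le3\tau(W)$.

Let $\Gamma$ be a simple cycle in $Y$. Let $P$ be its edge with largest $\rho$, and let $Q$ be its edge with largest $\tau$, both at $\kappa^*$. For each vertex $x$ of $\Gamma$, choose $\phi(x)\in P$ with $\alpha_{x\phi(x)}\ge\alpha_P/2$. Since $\rho_{x\phi(x)}\le n\rho_P$, Lemma 7(2) gives $\beta_{x\phi(x)}\le2n^2\beta_P$ when $x\neq\phi(x)$. The function $\beta/\sqrt{\alpha^2+\beta}$ increases with $\beta$, so
$$\tau_{x\phi(x)}\le\frac{2n^2\beta_P}{\sqrt{\alpha_P^2/4+2n^2\beta_P}}\le4n^2\tau_P\le4n^2\tau_Q.$$

For each step $xy$ of $\Gamma$, let $W_{xy}$ be the closed walk $x,y,\phi(y),\phi(x),x$. The added steps cancel when summed, so $a(\Gamma)=\sum a(W_{xy})$ at every scale. At $\kappa^*$,
$$|a(W_{xy})|\le3(8n^2+2)\tau_Q\le30n^2\tau_Q.$$

*Cycles at $\kappa$.* Apply (A.10) to each $a(W_{xy})/\tau_Q$ and each $\tau_{xy}/\tau_Q$. Since $\Gamma$ has at most $n$ edges and contains $Q$,
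$$\frac{|a(\Gamma)|}{\tau_Q}(\kappa)\le1+3\frac{\tau(\Gamma)}{\tau_Q}(\kappa^*)\le4+3\frac{\tau(\Gamma)}{\tau_Q}(\kappa)\le7\frac{\tau(\Gamma)}{\tau_Q}(\kappa).$$
Thus, at $\kappa$, the difference constraints $|v_y-v_x-a_{xy}|\le7\tau_{xy}$ have no negative cycle and are feasible. Since $b\tau=\beta$ and $\tau^2\le\beta$, a solution satisfies
$$|(v_y-v_x)^2-q|\le(14+49+2)\beta\le K\beta.$$
Lemma 5 gives $\mathrm{OPT}(\kappa d)/\kappa\le9K\cdot29\varepsilon$. ∎

**Proof of Theorem 2.** For every $\varepsilon=2^{-i}\Delta\ge\gamma\Delta$ with $i\ge0$, compute the list of Lemma 6. Run PlaneRep$(\kappa d,C'\kappa\varepsilon)$ for each $\kappa$ in it, and return the best solution of Problem 2 found.

The value $\varepsilon=\Delta$ satisfies the hypothesis of Lemma 6. The smallest tested value that does so is at most $2\max(\mathrm{OPT}^*(d),\gamma\Delta)$. By Theorem 1, we may take $C^*=2CC'$. ∎

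### A.5 Tree First Proofs

Write $(x,y)_r=\frac12(d(r,x)+d(r,y)-d(x,y))$ for the Gromov product.

**Proof of Proposition 1.** For part 1, root the tree at $r$ and list the points as $x_1,\dots,x_n$ in depth first order. Give $x$ height $e^{-d(r,x)}$, and place consecutive points at horizontal gap $e^{-(x_i,x_{i+1})_r}$. The largest gap between $x$ and $y$ is $g=e^{-(x,y)_r}$, which is at least both heights. Thus $g\le m_{xy}\le ng$. Since $g=\sqrt{t_xt_y}\,e^{d(x,y)/2}$, (2.2) gives $0\le D-d\le2\log(2n)$.

For part 2, let $N=n-2$. Take $x_i=(i,1)$ for $0\le i\le N$, and $r=(0,N)$. By (2.2),
$$(x_i,x_{i+1})_r\ge\log(N/2),\qquad(x_0,x_N)_r\le\log4.$$
Every tree metric satisfies $(x_0,x_N)_r\ge\min_i(x_i,x_{i+1})_r$. An error of $E$ changes each product by at most $3E/2$. Hence $3E\ge\log(N/8)$. ∎

**Proof of Theorem 3.** The spaces $\mathbb H^k$ are $\delta$-hyperbolic for one absolute $\delta$. By Gromov's theorem [10], any $n$ points of such a space are within additive error $O(\delta\log n)$ of a tree metric. So some tree fits $d$ with error $\mathrm{OPT}_k(d)+O(\log n)$. The algorithm of [1] finds, in polynomial time, a tree whose maximum error is at most three times the best possible. Proposition 1 completes part 1.

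For part 2 we use [15, Theorem 1.2]: for every fixed $l\ge3$, there are constants $D_0,c_0>0$ such that it is NP-hard to distinguish $N$-point metrics that embed in $\mathbb R^l$ with multiplicative distortion at most $D_0$ from those that require distortion at least $N^{c_0/l}$.

Take $l=k-1$ and an instance $(Z,\mu)$. We may assume $N>16$, and we scale $\mu$ so that its least nonzero distance is $N$. For distinct $x,y\in Z$, put $d(x,y)=2\log\mu(x,y)$. Let $\Delta$ be the largest of these values, and add a point $r$ at distance $\Delta$ from all of $Z$. This is a metric, since $a+b\le ab$ for $a,b\ge2$.

Suppose $u:Z\to\mathbb R^l$ satisfies $\mu\le\alpha\le D_0\mu$. Translate it so that one point is at the origin. Map $x\mapsto(u_x,1)$ and $r\mapsto(0,e^\Delta)$. By (2.2), the error is at most $2\log(2D_0)$.

Conversely, suppose $E=\mathrm{OPT}_k(d)\le(\log N)/29$. Apply Lemma 1 with $p=r$. For $x\in Z$, the denominator in (3.1) lies between $(e^\Delta-1)\cosh\Delta$ and $e^\Delta\cosh\Delta$. So all these heights lie in one interval $[t,2t]$. By (2.2), distinct points of $Z$ satisfy
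$$\tfrac12t\mu\,e^{-29E/2}\le m\le2t\mu\,e^{29E/2}.$$
The left side is at least $\frac12t\sqrt N>2t$, so $m=\alpha$. Thus $u$ has multiplicative distortion at most $4e^{29E}$. An instance requiring distortion $N^{c_0/l}$ therefore has
$$\mathrm{OPT}_k(d)\ge\tfrac1{29}\min\big(\log N,\ \tfrac{c_0}{l}\log N-\log4\big).$$

Finally, replace each nonzero distance by a rational number exceeding it by between $1$ and $2$. This preserves the triangle inequality and changes $\mathrm{OPT}_k$ by at most $2$. Since $n=N+1$, part 2 follows. ∎
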